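# EXACT REGRET FOR ONLINE BUNDLE PRICING: OPTIMAL EXPONENTS UNDER LOW-ORDER PRODUCT INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller with $n$ products offers each of $T$ i.i.d. buyers one bundle of at most $k$ products at a posted price, and sees only whether it sells. Earlier work obtains regret $\widetilde O(T^{3/4})$ against a fraction $\alpha\le 1-1/e$ of the best revenue. We compete with the full optimal profit, for known costs, when each valuation lies in $[0,1]$ and is a sum of random terms attached to sets of at most $r$ products, with $r\ge1$ fixed. The terms may have either sign and arbitrary unknown laws. In three cases we determine the infimum of the exponents of $T$ achievable with polynomial dependence on $n$.

**Finitely many segments.** If buyers come from a fixed number of segments, with independent terms in each, the exponent is exactly $3/4$. The lower bound already holds for independent additive values plus a common shock.

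**One random level.** If there is one segment and only the terms of one size are random, the exponent is $2/3$, as for a single product. This includes independent additive values.

**Arbitrary dependence.** The exponent is $1$, although regret $O(T\log\tau/\tau)$ is achievable for $\tau=\log T/\log n\ge2$.

These bounds count buyers. We do not claim polynomial running time.

## 1 INTRODUCTION

A seller who features one bundle at a time must learn both what to offer and what to charge. Every bundle has its own demand curve, and treating these curves separately gives regret $\widetilde O(n^{k/3}T^{2/3})$. The paper *Optimal Pricing for Bundles: Using Submodularity in Offline and Online Settings*, cited below as OPB, avoids the exponential factor by assuming that optimal revenue is a monotone submodular plus a monotone supermodular function of the bundle. Its regret is $\widetilde O(n^{1/4}kT^{3/4})$ against a fraction $\alpha\le1-1/e$ of the optimum. Such a guarantee allows the seller to lose over a third of the revenue forever.

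OPB also fits a quadratic valuation to retail data, and it closes by asking about profit and about heterogeneous, nonparametric customers. These themes suggest a question. Suppose every buyer has her own quadratic valuation, drawn from an unknown population. Can the seller learn the truly best offer from sales alone, and how fast?

**Definition 1.** *A population has **order** $r$ if a random buyer's valuation is*

$$U(S)=\sum_{I\subseteq S,\ |I|\le r}X_I$$

*for real random variables $X_I$. It has **$c$ segments** if the law of $(X_I)_I$ is a mixture of $c$ product measures. The terms with $|I|=a$ form **level** $a$.*

Level $0$ is a shock common to all bundles, like the error term in OPB. Level $1$ holds the product values. Level $2$ holds pairwise complement and substitute effects. Segments allow correlated tastes, a classical reason for bundling.

Our starting point is that small experiments reveal the demand for large bundles.

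**Proposition 1.** *(Informal) For fixed $r$ and $c$, the demand curves of bundles of constant size determine the demand curve of every bundle of size $k$. Errors grow by a factor polynomial in $k$.*

Given costs $cost(S)$, write $prof(S,p)=(p-cost(S))\,\mathbb P[U(S)\ge p]$. We measure regret with no approximation factor:

$$R_T=T\max_{|S|\le k,\ p\in[0,1]}prof(S,p)-\mathbb E\sum_{t=1}^T prof(S_t,p_t).$$

The **exponent** of a class of populations is the infimum of those $\rho$ for which some algorithm guarantees $R_T\le n^{C}T^\rho$ on the class, for a constant $C$ and all $n\ge2$, $k$ and $T$.

## 1.1 RELATED WORK

**Bundle Pricing** Additive valuations are the standard model in bundling theory (Adams & Yellen (1976); Hart & Nisan (2017)). Eden et al. (2017) model complements by independent nonnegative weights on sets of products. These works assume known distributions. OPB is the closest work on learning a bundle and its price together. Its assumption on revenue and ours on valuations are incomparable.

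**Dynamic Pricing** For one product with an arbitrary value distribution, the regret is $\widetilde\Theta(T^{2/3})$ (Kleinberg & Leighton (2003)). Paes Leme et al. (2023) count the price queries needed for one product, and Teng & Wang (2025) do so for a unit-demand buyer. When only level $0$ is random, a bundle acts as a feature vector in contextual pricing. Rates $T^{3/4}$ (Xu & Wang (2022)) and, for Lipschitz noise, $T^{2/3}$ (Tullii et al. (2024)) are known there. In that model all demand curves are translates of one curve. In ours their shape changes with the bundle.

**Combinatorial Bandits** Exact maximization of a general submodular function takes exponentially many queries (Nemhauser & Wolsey (1978)), so submodular bandits use weaker benchmarks. For a greedy benchmark, Tajdini et al. (2024) show that insisting on polynomial dependence on $n$ raises the exponent of $T$. Chen et al. (2016) treat nonlinear rewards of independent variables, but observe every chosen variable. We observe one bit about their sum.

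**Techniques** Chen & Moitra (2019) show that mixtures of $c$ binary product distributions are robustly determined by moments of order $O(c)$. Theorem 1 with $r=1$ is an analogue for convolutions. For larger $r$ we adapt the PET induction of Bergelson (1987). Our $T^{3/4}$ lower bound perturbs an equal-revenue curve, as Kleinberg and Leighton do, and makes informative actions costly, as Cesa-Bianchi et al. (2023) do in bilateral trade.

## 1.2 CONTRIBUTIONS

For fixed order $r\ge1$, valuations in $[0,1]$ and known costs, we prove the following.

- For a fixed number of segments, Algorithm 1 has exact regret $\widetilde O(\mathrm{poly}(n)\,T^{3/4})$. For independent additive values plus a shock, the bound is $\widetilde O(n^{1/4}k^{3/4}T^{3/4})$. It needs no smoothness, monotonicity or curvature condition.
- The exponent $3/4$ is optimal. With one segment it drops to $2/3$ if only one level is random, and stays at $3/4$ as soon as two levels are.
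- With arbitrary dependence the exponent is $1$. Regret is still $o(T)$, uniformly in $k$, as $\log T/\log n\to\infty$.

## 2 OFFLINE SETTING

We first suppose that the seller already has demand estimates for small bundles and wants to predict demand for a bundle never offered. Let $Q_S$ be the law of $U(S)$.

**Measuring error** Call a seminorm on finite signed measures on $\mathbb R$ *contractive* if $\|\rho*\nu\|\le\|\nu\|$ for every probability measure $\rho$. One example is $\sup_p|\nu([p,\infty))|$, which for $\nu=Q_S-Q_S'$ is the largest gap between two demand curves.

**Theorem 1.** *For all $c,r\ge1$ there is an integer $D=D(c,r)$ with the following property. For any two populations of order $r$ with $c$ segments, any contractive seminorm and any $S$ with $|S|\le k$,*

$$\|Q_S-Q'_S\|\le A\max_{R\subseteq S,\ |R|\le D}\|Q_R-Q'_R\|,\qquad A=\sum_{j=0}^{D}2^j\binom kj .$$

*One may take $D(1,r)=r$ and $D(c,1)=2c-1$.*

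The proof is in Appendix A. It does not recover the segments or the laws of the terms. Such recovery would be unstable, since a smooth shock hides the fine structure of every other term. Accordingly, the theorem needs no separation between segments and no lower bound on their weights.

**Motivating Example** Suppose two equally likely segments value two products at $(0.4,0.1)$ and $(0.1,0.4)$. The pair then earns $0.5$. If the values are instead $(0.4,0.4)$ and $(0.1,0.1)$, each product has the same demand as before, but the pair earns only $0.4$. So single products do not suffice. By Theorem 1, triples always suffice for two segments of order one, however large the target bundle.

## 3 ONLINE SETTING

In round $t$ the seller offers $S_t$ with $|S_t|\le k$ at a price $p_t\in[0,1]$ and observes $\mathbf 1\{U_t(S_t)\ge p_t\}$.

**Assumption 1.** *Buyers are i.i.d. For $|S|\le k$, both $U(S)$ and $cost(S)$ lie in $[0,1]$. The seller knows the costs, the horizon and the class of the population, but not its law.*

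Each round therefore has regret in $[0,2]$. Some optimal offer has $p\ge cost(S)$, because price $1$ never loses money. As in OPB, the empty bundle is an admissible offer (see Remark 1).

Fix an integer $B$, and put $h=1/B$ and $\Gamma=h^2\mathbb Z$. Since demand curves may jump, we work with the smoothed demand

$$q_\nu(x)=\frac1B\sum_{i=0}^{B-1}\nu\big([x-ih^2,\infty)\big).$$

Let $d=\sum_{j\le D}\binom nj$ and $\Lambda=\lceil2\ln(2dT)\rceil$.

---

**Algorithm 1** Small-Bundle Exploration

---

**Input:** $T,k,n,c,r,B$

1. Offer each $R$ with $|R|\le\min(D,k)$ at each price in $\Gamma\cap[0,1]$, exactly $B\Lambda$ times.
2. For $x\in\Gamma$, estimate $q_{Q_R}(x)$ by the corresponding average $\hat q_R(x)$ of sale frequencies. Use frequency $1$ at negative prices and $0$ at prices above $1$.
3. Choose any $[0,1]$-valued population of order $r$ with $c$ segments whose laws $\hat Q$ satisfy $|q_{\hat Q_R}(x)-\hat q_R(x)|\le h$ for all these $R$ and $x$. If none exists, choose arbitrarily.
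4. Maximize $(x-cost(S))\,q_{\hat Q_S}(x)$ over $|S|\le k$ and $x\in[cost(S),1]$.
5. Offer the maximizing $S$ at price $\max(x-h,0)$ in all remaining rounds.

---

## 3.1 REGRET ANALYSIS

All results below are under Assumption 1.

**Theorem 2.** *On populations of order $r$ with $c$ segments, Algorithm 1 with $B=\lceil(AT/(d\Lambda))^{1/4}\rceil$ has*

$$R_T=O\big((d\Lambda)^{1/4}A^{3/4}T^{3/4}\big).$$

*For one segment this is $\widetilde O(n^{1/4}k^{3/4}T^{3/4})$ when $r=1$, and $\widetilde O(n^{1/2}k^{3/2}T^{3/4})$ when $r=2$.*

The proof is in Appendix B.

**Remark 1.** For $i\in S$, the valuation $R\mapsto U(R\cup\{i\})$ on subsets of $S\setminus\{i\}$ again has order $r$ and $c$ segments. So if empty offers are forbidden, Theorem 2 holds with $D+1$ in place of $D$.

**Remark 2.** For one segment, step 3 can be replaced by $d$ linear programs (Appendix B). Only the offline problem in step 4 then remains. For $r=2$ that problem contains densest $k$-subgraph, so it is NP-hard even when the population is known.

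Algorithm 1 explores only small bundles, which may earn little. One might hope to do better by learning from nearly optimal bundles. The next theorem shows that this cannot improve the exponent.

**Theorem 3.** *There is an absolute constant $C$ such that, if $n\ge2k$ and $Ck^{16}\le T\le2^{k/2}/C$, every algorithm has*

$$R_T\ge\frac{T^{3/4}}{Ck^2}$$

*on some one-segment population of order $1$ with zero costs, nonnegative terms and $C$-Lipschitz demand curves.*

Some upper limit on $T$ is necessary, since $\widetilde O(n^{k/3}T^{2/3})$ is always achievable. The proof, in Appendix C, hides a small oscillation in the law of the shock. A hidden set of $k$ products preserves the oscillation, and any other product almost erases it. To locate it, the seller must search through prices using small, unprofitable bundles.

This construction uses two random levels. With only one, the rate improves.

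**Theorem 4.** *Consider one-segment populations of order $r$ in which all terms outside one known level are unknown constants. Let $d=\sum_{j\le r}\binom nj$ and $m=\sum_{j\le r}\binom kj$. For each integer $s\ge1$, there is an algorithm with*

$$R_T=\widetilde O_r\Big(dm^2\,T^{2/3+1/s}+\sqrt k\,(d+1)^{(s-1)/2}\,T^{2/3}\Big).$$

The algorithm first estimates the characteristic function of each term coarsely. It then expands the demand of every bundle around these estimates, which leaves a nearly linear bandit problem. Details are in Appendix D.

Finally, independence cannot simply be dropped.

**Theorem 5.** *Let $\tau=\log T/\log n$.*

1. *If $\tau\ge2$, some algorithm has $R_T=O_r(T\log\tau/\tau)$ on all populations of order $r$, for every $k$.*
2. *If $T\le\frac12\binom nk$, every algorithm has $R_T\ge T/(16k)$ on some additive population with zero costs.*

For $k=\lceil2\tau\rceil+2$ and $n\ge k^2$ we have $\binom nk\ge n^{k/2}\ge2T$, so the two bounds then match up to the factor $\log\tau$. The proof is in Appendix E.

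**Corollary 1.** *For fixed $r\ge1$, the exponents are as follows.*

| Populations of order $r$ | Exponent |
|---|---|
| One segment, one specified level may be random | $2/3$ |
| One segment, two or more specified levels may be random | $3/4$ |
| $c$ segments, for any fixed $c\ge1$ | $3/4$ |
| Arbitrary dependence | $1$ |

*Proof.* The upper bounds follow from Theorems 2 and 4 and from $R_T\le2T$.

For the first row, let one term be random and all others zero. This is single-product pricing, where the $\Omega(T^{2/3})$ bound of Kleinberg & Leighton (2003) uses i.i.d. buyers.

For the third row, apply Theorem 3 with $n=2k$ and $T=\lfloor2^{k/2}/C\rfloor$. For the fourth, apply Theorem 5 with $n=2k$ and $T=\frac12\binom{2k}k$.

For the second row, let the random levels include $a<b$. Take a set $I_0$ of $a$ products and disjoint blocks $I_1,\dots,I_n$ of $b-a$ further products each, with size cap $a+(b-a)k$. Put the shock of Theorem 3 on $I_0$ and the value of its product $i$ on $I_0\cup I_i$. Set all other terms to zero. A bundle not containing $I_0$ yields no revenue and no information. Any other bundle behaves as the set of at most $k$ blocks it contains. So the lower bound of Theorem 3 carries over. $\square$

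## 4 CONCLUSION

With bounded interaction order and finitely many segments, the most profitable bundle and price can be learned from sales alone with regret polynomial in $n$. The best exponent depends on which parts of the valuation vary across buyers. Three questions remain.

**Computation:** It would be useful to identify natural classes in which step 4 can be solved or closely approximated efficiently.

**Size of the Experiments:** When $c,r\ge2$, our bound on $D(c,r)$ grows very quickly. We do not know its true growth.

**Finer Rates:** We do not know whether the $1/s$ in Theorem 4 can be removed while keeping polynomial dependence on $n$, or whether that theorem extends to several segments.

## REFERENCES

- W. Adams and J. Yellen. Commodity bundling and the burden of monopoly. *Quarterly Journal of Economics*, 1976.
- Anonymous (OPB). Optimal pricing for bundles: Using submodularity in offline and online settings. Manuscript.
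- V. Bergelson. Weakly mixing PET. *Ergodic Theory and Dynamical Systems*, 1987.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. Repeated bilateral trade against a smoothed adversary. *COLT*, 2023.
- S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.
- W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu. Combinatorial multi-armed bandit with general reward functions. *NeurIPS*, 2016.
- I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 2010.
- A. Eden, M. Feldman, O. Friedler, I. Talgam-Cohen and S. M. Weinberg. A simple and approximately optimal mechanism for a buyer with complements. *EC*, 2017.
- S. Hart and N. Nisan. Approximate revenue maximization with multiple items. *Journal of Economic Theory*, 2017.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.
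- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.
- R. Paes Leme, B. Sivan, Y. Teng and P. Worah. Pricing query complexity of revenue maximization. *SODA*, 2023.
- A. Tajdini, L. Jain and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*, 2024.
- Y. Teng and Y. Wang. Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284, 2025.
- M. Tullii, S. Gaucher, N. Merlis and V. Perchet. Improved algorithms for contextual dynamic pricing. *NeurIPS*, 2024.
- J. Xu and Y.-X. Wang. Towards agnostic feature-based dynamic pricing. *AISTATS*, 2022.

## A PROOF OF THEOREM 1

Write convolution as multiplication and $R+j$ for $R\cup\{j\}$. A *form of order $s$* on $[m]$ is a map

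$$P(R)=\prod_{I\subseteq R,\ |I|\le s}w_I\qquad(R\subseteq[m]),$$

where the $w_I$ are probability measures. Forms of order $s$ are closed under products and are also forms of order $s+1$. For $R\subseteq[j-1]$,

$$P(R+j)=P(R)\,P^j(R),\qquad P^j(R)=\prod_{I\subseteq R,\ |I|\le s-1}w_{I+j}.$$

If $s\ge1$, then $P^j$ has order $s-1$. If $s=0$, then $P^j=\delta_0$. In both cases $R\mapsto P(R+j)$ has order $s$.

Let $f$ map subsets of $[m]$ to finite signed measures. Call $f$ *$(0,s)$-reducible* if $f=0$. For $t\ge1$, call it *$(t,s)$-reducible* if for every $j\in[m]$ there is a form $L$ of order $s$ on $[j-1]$ such that

$$f_j(R)=f(R+j)-L(R)f(R)$$

is $(t-1,s)$-reducible on $[j-1]$.

**Lemma 1.** *If $f$ is $(t,s)$-reducible and $\|f(R)\|\le\epsilon$ whenever $|R|<t$, then $\|f([m])\|\le\epsilon\sum_{i<t}2^i\binom mi$.*

*Proof.* We use induction on $t$. The case $t=0$ is trivial. For $t\ge1$, contractivity gives $\|f_j(R)\|\le2\epsilon$ when $|R|<t-1$. It also gives $\|f([j])\|\le\|f([j-1])\|+\|f_j([j-1])\|$. Summing over $j$,

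$$\|f([m])\|\le\epsilon+2\epsilon\sum_{j=1}^m\sum_{i<t-1}2^i\binom{j-1}i=\epsilon\sum_{i<t}2^i\binom mi.\qquad\square$$

**Lemma 2.** *There are integers $N_r(M)$, independent of the ground set, such that every real linear combination of $M$ forms of order $r$ is $(N_r(M),\max(r-1,0))$-reducible. Moreover, $N_1(M)=M$ and $N_r(2)=r+1$.*

*Proof.* We use induction on $r$. For $r=0$ the combination is constant, so $L=\delta_0$ gives $N_0(M)=1$.

Let $r\ge1$. Define $E(0,M)=0$ and

$$E(u,M)=N_{r-1}(M)+E\big(u-1,\,2^{N_{r-1}(M)}M\big).$$

Consider $f=\sum_{\ell=1}^uP_\ell\,g_\ell$, where each $P_\ell$ is a form of order $r$ and each $g_\ell$ is a combination of $M$ forms of order $r-1$. We claim that $f$ is $(E(u,M),r-1)$-reducible. We use induction on $u$, the case $u=0$ being trivial.

By the induction on $r$, the function $g_1$ is $(N_{r-1}(M),r-1)$-reducible. It therefore suffices to prove the following for all $t$ and $M$.

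> If $g_1$ is any $(t,r-1)$-reducible function, and $g_2,\dots,g_u$ are combinations of $M$ forms of order $r-1$, then $f$ is $(t+E(u-1,2^tM),\,r-1)$-reducible.

We prove this by induction on $t$. If $t=0$, then $g_1=0$ and the claim for $u-1$ applies. If $t\ge1$, fix $j$ and let $L$ be the form used to reduce $g_1$ at $j$. For $f$ use the form $LP_1^j$, which has order $r-1$. Then

$$f_j(R)=P_1(R+j)\,(g_1)_j(R)+\sum_{\ell=2}^uP_\ell(R)\Big[P_\ell^j(R)\,g_\ell(R+j)-L(R)P_1^j(R)\,g_\ell(R)\Big].$$

Here $(g_1)_j$ is $(t-1,r-1)$-reducible, and each bracket is a combination of $2M$ forms of order $r-1$. The statement for $t-1$ and $2M$ applies to $f_j$. This proves the statement for $t$, and hence the claim.

Taking each $g_\ell$ to be a multiple of $\delta_0$ shows that we may set $N_r(M)=E(M,1)$. The recursion gives $N_1(M)=M$, $N_r(1)=1$ and $N_r(2)=1+N_{r-1}(2)$. $\square$

Within one segment, the law of $U(R)$ is a form of order $r$. So $f(R)=Q_R-Q'_R$, on the ground set $S$, is a combination of $2c$ such forms. Lemmas 1 and 2 prove Theorem 1 with $D=N_r(2c)-1$. $\square$

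## B PROOF OF THEOREM 2

Put $\|\nu\|=\sup_{x\in\mathbb R}|q_\nu(x)|$. This seminorm is contractive because $q_{\rho*\nu}(x)=\int q_\nu(x-y)\,\rho(dy)$. For a probability measure $\nu$, the function $q_\nu$ is nonincreasing, and telescoping gives $q_\nu(x)-q_\nu(x+h^2)\le h$. Hence, for probability measures $\nu$ and $\nu'$,

$$\|\nu-\nu'\|\le h+\sup_{x\in\Gamma}|q_\nu(x)-q_{\nu'}(x)|.\tag{1}$$

**Estimation.** Step 1 takes at most $2dB^3\Lambda$ rounds. If it is unfinished at time $T$, then (3) below holds trivially. Otherwise $B^2\le T$.

Each $\hat q_R(x)$ averages $B^2\Lambda$ independent $[0,1]$-valued variables. By Hoeffding's inequality, its error exceeds $h$ with probability at most $2\exp(-2\Lambda)$. The estimate is exact unless $x\in[0,1+h]$, which leaves at most $3T$ grid points for each $R$. So with probability at least $1-1/T$, all errors are at most $h$.

On this event the true population is feasible in step 3. By (1), $\|\hat Q_R-Q_R\|\le3h$ for every explored $R$. Theorem 1 then gives

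$$\|\hat Q_S-Q_S\|\le3Ah\qquad\text{for all }|S|\le k.\tag{2}$$

**Commitment.** Let $(S,x)$ be chosen in step 4, and let $(S^*,p^*)$ be optimal with $p^*\ge cost(S^*)$. The offer in step 5 sells with probability at least $q_{Q_S}(x)$. Using (2) twice, its profit is at least

$$(x-cost(S))\,q_{Q_S}(x)-h\ \ge\ (p^*-cost(S^*))\,q_{Q_{S^*}}(p^*)-(6A+1)h.$$

Since $q_{Q_{S^*}}(p^*)\ge\mathbb P[U(S^*)\ge p^*]$, we obtain

$$R_T\le4dB^3\Lambda+(6A+1)T/B+2.\tag{3}$$

If $d\Lambda\le T$, substituting $B$ proves the theorem. If $d\Lambda>T$, the theorem follows from $R_T\le2T$. $\square$

**Linear programs for one segment.** Möbius inversion gives $|X_I|\le2^r$. Process the sets $I$ with $|I|\le\min(r,k)$ in order of size. Let $\hat Y_I$ be the convolution of the laws already fitted to proper subsets of $I$, and let $Y_I$ be its true counterpart. Choose a law $\hat\mu_I$ on $\Gamma\cap[-2^r,2^r]$ minimizing

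$$\sup_{x\in\Gamma}|q_{\hat Y_I*\hat\mu_I}(x)-\hat q_I(x)|.$$

This is a linear program with $O_r(B^2)$ variables and constraints.

Let $\epsilon_j=\max_{|I|\le j}\|\hat Q_I-Q_I\|$ and $\epsilon_{-1}=0$. Then $\|\hat Y_I-Y_I\|\le3^r\epsilon_{|I|-1}$. This is immediate for $|I|\le1$. Otherwise, apply Theorem 1 on $I$ to both models truncated to order $|I|-1$.

Rounding the true $X_I$ down to $\Gamma$ changes smoothed demand by at most $h$. So on the event above, the program has value at most $3^r\epsilon_{|I|-1}+2h$. By (1), $\epsilon_j\le3^r\epsilon_{j-1}+4h$. Theorem 1 does not require bounded valuations, so (2) and Theorem 2 hold for this fit up to a factor depending only on $r$.

## C PROOF OF THEOREM 3

Put $h=T^{-1/4}$. By taking $C$ large, we may assume that $k$ is large and $k^4h$ is small. Constants in $O(\cdot)$ do not depend on $C$.

**A base curve.** Fix a smooth nonincreasing function $G$ with

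- $G=1$ on $(-\infty,0.3]$ and $G=0$ on $[0.7,\infty)$;
- $yG(y)\le1/3$ for all $y$, with equality on $[0.4,0.6]$.

To build one, round off the corner of $\min\{1,1/(3y)\}$ from below and multiply by a smooth cutoff.

**Two noise laws.** Let $b_\pm=\frac12\delta_0\pm\frac14(\delta_h+\delta_{-h})$, and take the convolution powers $\beta=b_+^k$ and $\theta=b_-^k$. Then $\theta(\{jh\})=(-1)^j\beta(\{jh\})$. So $\theta$ has total mass $0$ and absolute mass $1$, and $\beta+\theta$ is a probability measure on the even multiples of $h$.

Since $b_+*b_-=\frac18\delta_0-\frac1{16}(\delta_{2h}+\delta_{-2h})$, the absolute mass of $\beta*\theta$ is at most $4^{-k}$. Also $\|b_-*F\|_\infty\le\frac{h^2}4\|F''\|_\infty$ for smooth $F$. Applying this three times gives

$$\|\theta*G\|_\infty=O(h^6).\tag{4}$$

Let $\mathrm{tent}(y)=\max(1-|y|/h,0)$ and $\psi=\frac h2\,\theta*\mathrm{tent}$. The function $\psi$ is $\frac12$-Lipschitz, bounded by $h/2$, and supported in $|y|\le(k+1)h$.

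**The populations.** Let $w=2k^2h$. Choose $Z\subseteq[0.45,0.55]$ with spacing $3w$ and $|Z|\ge1/(30w)$. In every population, $X_{\{i\}}=\frac1{4k}+\xi_i$ and all terms are independent.

- In the *null* population, each $\xi_i$ has law $\beta$, and $\mathbb P[X_\emptyset+\frac14\ge y]=G(y)$.
- In the *planted* population $(O,z)$, with $|O|=k$ and $z\in Z$, the law of $\xi_i$ is $\beta+\theta$ for $i\in O$ and $\beta$ otherwise. Also $\mathbb P[X_\emptyset+\frac14\ge y]=G(y)+\psi(y-z)$.

The last function is nonincreasing because $G'<-1/2$ on $[0.4,0.6]$. All terms are nonnegative, valuations of feasible bundles lie in $[0,1]$, and demand curves are $O(1)$-Lipschitz.

For an offer $(S,p)$, put $y=p+\frac14(1-|S|/k)$. Let $\rho_S$ be the planted law of $\sum_{i\in S}\xi_i$. The null and planted sale probabilities are, respectively,

$$(\beta^{|S|}*G)(y)\qquad\text{and}\qquad(\rho_S*G)(y)+(\rho_S*\psi)(y-z).$$

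Both $\beta^{|S|}$ and $\rho_S$ are symmetric with variance at most $k^2h^2$. So convolving $G$ with either changes it by $O(k^2h^2)$. The $\psi$ term has absolute value at most $h/2$ and vanishes unless $|y-z|\le w$. If $S\not\subseteq O$, then $\rho_S$ has a factor $\beta$, and the $\psi$ term has absolute value at most $h4^{-k}$.

**Revenues.** Call an offer *small* if $|S|\le k/2$. Call it *lucky* if $|S|>k/2$ and $S\subseteq O$.

We have $pG(p+\frac18)\le\frac13(1-\frac{0.125}{0.7})<0.275$, so a small offer earns at most $0.28$ in every population. The optimum is at least $0.33$ in every population. An offer that is neither small nor lucky earns at most $\frac13+O(k^2h^2)+h4^{-k}$ under $(O,z)$, because $p\le y$.

Now consider $S=O$. Since $\rho_O$ lives on even multiples of $h$, the measure $\rho_O*\theta$ gives them total mass $1/2$. At most $k^2+k+1\le2k^2$ of them lie in its support, so some point $jh$ has mass at least $1/(4k^2)$. At the price $z+jh\in[0.4,0.6]$, the bundle $O$ therefore earns at least

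$$\frac13-O(k^2h^2)+\frac h{20k^2}.$$

Consequently, under $(O,z)$, every offer that is not lucky has regret at least $h/(40k^2)$.

**Information.** Let $N$ count the small offers, and let $\mathbb P_0$ be the law of the transcript under the null. If $\mathbb E_0N>h^{-3}/(6000k^2)$, the null regret is at least $0.05\,\mathbb E_0N$ and we are done. Assume otherwise, and draw $O$ and $z$ independently and uniformly.

Define an auxiliary transcript law $\mathbb P'_{O,z}$ by adding $(\rho_S*\psi)(y-z)$ to the null sale probability of small offers only. Whenever this term is nonzero, both sale probabilities lie in $[0.5,0.85]$. The relative entropy of that round is then at most $(h/2)^2/(0.85\cdot0.15)\le2h^2$. The windows $[z-w,z+w]$ are disjoint, so the chain rule gives

$$\mathbb E_{O,z}\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P'_{O,z})\le\frac{2h^2\,\mathbb E_0N}{|Z|}\le120k^2h^3\,\mathbb E_0N\le0.02 .$$

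By the inequalities of Pinsker and Jensen, the average total variation distance is at most $0.1$.

A fixed $S$ lies in $O$ with probability at most $2^{-|S|}$, since $n\ge2k$. So under $\mathbb P_0$, the average probability of ever making a lucky offer is at most $T2^{-k/2}\le0.1$. Under $\mathbb P'_{O,z}$ it is at most $0.2$.

Finally, compare the auxiliary and planted laws. By telescoping, $\rho_S-\beta^{|S|}$ is a sum of at most $k$ convolutions of $\theta$ with probability measures. By (4), the two sale probabilities differ by at most $O(kh^6)+h4^{-k}$ on offers that are not lucky. We can thus couple the transcripts up to the first lucky offer, with failure probability at most $O(kT^{-1/2})+T4^{-k}\le0.1$.

So for some $(O,z)$, the planted run has no lucky offer with probability at least $0.7$. Its regret is at least $0.7\,Th/(40k^2)$. $\square$

## D PROOF OF THEOREM 4

We use the following result.

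**Lemma 3** (Proposition 5.1 in Lattimore et al. (2020)). *Suppose $M$ arms have known features in $\mathbb R^{d'}$, $1$-subgaussian noise, and means in $[0,1]$ that are uniformly within $\epsilon$ of a linear function of the features. Then phased elimination has regret $O\big(\sqrt{d'T\log(TM)}+\epsilon T\sqrt{d'}\log T\big)$.*

Let $a$ be the random level, and let $z_I(\omega)=\mathbb E\exp(\mathrm i\omega X_I)$ for $|I|\le\min(r,k)$. Put

$$B=\lceil T^{1/3}\rceil,\qquad J=\lceil\log_2T\rceil+2,\qquad K=4BJ,\qquad\sigma=T^{-1/(2s)}/m.$$

**Coarse estimates.** Offer each such $I$ at $N$ independent uniform prices in $[0,1]$. For a uniform price $p$ and continuously differentiable $\varphi$,

$$\mathbb E\,\varphi(U(I))=\varphi(0)+\mathbb E\big[\varphi'(p)\mathbf 1\{U(I)\ge p\}\big].\tag{5}$$

Apply this with $\varphi(u)=u$, and with $\varphi(u)=\exp(\mathrm i\omega u)$ for integers $|\omega|\le K$. By Hoeffding's inequality, with probability at least $1-1/T$, all means are estimated within $\epsilon_0=O(\sqrt{\log(dKT)/N})$ and all these characteristic function values within $K\epsilon_0$. Failure adds at most $2$ to the regret.

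If $|I|\ne a$, the constant $X_I$ equals $\sum_{R\subseteq I}(-1)^{|I\setminus R|}\mathbb EU(R)$, so it is known within $2^r\epsilon_0$. If $|I|=a$, all terms on proper subsets of $I$ are constants, and

$$z_I(\omega)=\mathbb E\big[\exp(\mathrm i\omega U(I))\big]\exp\Big(-\mathrm i\omega\sum_{R\subsetneq I}X_R\Big).$$

In both cases we obtain $z_I(\omega)$ within $O_r(K\epsilon_0)$. Project each estimate onto the unit disc, which does not increase its error, and call the result $\hat z_I(\omega)$. For a suitable $N=\widetilde O_r(m^2T^{2/3+1/s})$, the errors $\Delta_I=z_I-\hat z_I$ satisfy $|\Delta_I(\omega)|\le\sigma$. This phase has regret at most $2dN$, which also covers the case where it reaches the horizon.

**Arms.** An arm is a pair $(S,x)$ with $|S|\le k$, $x\in\{0,\frac1B,\dots,1\}$ and $x\ge cost(S)$. To play it, draw $\zeta$ as a sum of $J$ independent uniforms on $[0,\frac1{BJ}]$ and post the price $\max(x-\zeta,0)$. Record the reward $(x-cost(S))\mathbf 1\{\text{sale}\}\in[0,1]$.

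The recorded reward exceeds the actual profit by at most $1/B$. Also, some arm has mean at least the optimal profit minus $1/B$. To see this, round the optimal price down to the grid. If it falls below cost, the optimal profit is at most $1/B$ and any arm will do. So passing to these arms adds at most $2T/B$ to the regret.

**Linearization.** A sale occurs exactly when $Y=U(S)-x+\zeta\ge0$. The variable $Y$ has a bounded density supported in $[-1,2]\subset(-\pi,\pi)$. Parseval's identity, applied to this density and the indicator of $[0,\pi)$, gives

$$\mathbb P[Y\ge0]=\frac12+\sum_{\omega\ \mathrm{odd}}\frac{\phi(\omega)\exp(-\mathrm i\omega x)}{\mathrm i\pi\omega}\prod_{I\subseteq S,\ |I|\le r}z_I(\omega),$$

where $\phi(\omega)=\mathbb E\exp(\mathrm i\omega\zeta)$. Since $|\phi(\omega)|\le(2BJ/|\omega|)^J$, the frequencies $|\omega|>K$ contribute at most $2^{-J}\le1/T$.

For $|\omega|\le K$, expand the product, which has at most $m$ factors:

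$$\prod_I(\hat z_I+\Delta_I)=\sum_F\ \prod_{I\in F}\Delta_I\prod_{I\notin F}\hat z_I.$$

Here $F$ ranges over subfamilies of $\{I\subseteq S:|I|\le r\}$. The terms with $|F|\ge s$ have total modulus at most $\sum_{l\ge s}(m\sigma)^l/l!\le3T^{-1/2}$. After summing over $\omega$, dropping them changes the sale probability by $O(T^{-1/2}\log K)$.

What remains is affine in the numbers $\prod_{I\in F}\Delta_I(\omega)$ with $|F|<s$. These unknown numbers do not depend on the arm, and the seller knows their coefficients for every arm. Taking real and imaginary parts, Lemma 3 applies with

$$d'\le2K(d+1)^{s-1}+1,\qquad\epsilon=O(T^{-1/2}\log K),\qquad M\le(n+1)^k(B+1).$$

Phased elimination on the remaining rounds thus has regret $\widetilde O\big(\sqrt k\,(d+1)^{(s-1)/2}T^{2/3}\big)$. Adding $2dN+2T/B+2$ proves the theorem. $\square$

## E PROOF OF THEOREM 5

**Upper bound.** We use the method of moments. For $\epsilon\in(0,\frac12)$ there is a polynomial $P:[-1,1]\to[0,1]$ of degree at most $t=\Theta(\epsilon^{-1}\log(1/\epsilon))$ with $P\le\epsilon$ on $[-1,-\epsilon]$ and $P\ge1-\epsilon$ on $[0,1]$.

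The construction is that of Diakonikolas et al. (2010). By Jackson's theorem, a polynomial of degree $O(1/\epsilon)$ approximates within $\frac1{12}$ the ramp rising from $\frac14$ to $\frac34$ on $[-\epsilon,0]$. Compose it with $u\mapsto\mathbb P[\mathrm{Bin}(l,u)>l/2]$ for a suitable $l=O(\log(1/\epsilon))$.

For $x$ in an $\epsilon$-grid of $[0,1]$ containing both endpoints, let $g_x(S)=\mathbb EP(U(S)-x)$. Then

$$\mathbb P[U(S)\ge x]-\epsilon\le g_x(S)\le\mathbb P[U(S)\ge x-\epsilon]+\epsilon.\tag{6}$$

Whatever the dependence among the terms, $g_x$ is a polynomial of degree at most $rt$ in the indicator vector of $S$. Hence

$$g_x(S)=\sum_{I\subseteq S,\ |I|\le rt}\ \sum_{R\subseteq I}(-1)^{|I\setminus R|}g_x(R).$$

This sum has at most $(2n+1)^{rt}$ terms. Markov's polynomial inequality gives $|P'|\le t^2$. By (5) and Hoeffding's inequality, $n^{O(rt)}$ rounds therefore suffice to estimate all $g_x(R)$ with $|R|\le\min(rt,k)$ within $\epsilon/(2n+1)^{rt}$, with probability at least $1-\epsilon$. This gives estimates $\hat g_x(S)$ with error at most $\epsilon$ for all $|S|\le k$.

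Maximize $(x-cost(S))\,\hat g_x(S)$ over $|S|\le k$ and grid points $x\ge cost(S)$, and commit to the price $\max(x-\epsilon,0)$. By (6), this loses $O(\epsilon)$ per round. Thus

$$R_T\le n^{O(rt)}+O(\epsilon T).$$

Take $\epsilon=C_r\log\tau/\tau$ with $C_r$ large. If $\epsilon\ge\frac12$, the claim is trivial. Otherwise the first term is at most $\sqrt T=O(T/\tau)$.

**Lower bound.** We use the standard device of a hidden parity. Let $U(S)=\frac1k\sum_{i\in S}Y_i$. In the null population the $Y_i$ are independent fair bits.

Put $g(j)=\mathbb P[\mathrm{Bin}(k,\frac12)\ge j]$, and let $j\ge1$ maximize $jg(j)$. The null optimum is $v=jg(j)/k\ge\frac14$. Let $b=2^{-k}\binom kj$. Optimality gives $jg(j)\ge(j+1)(g(j)-b)$, so $b\ge g(j)/(j+1)$.

For a $k$-set $O$, define a planted population by conditioning on $\sum_{i\in O}Y_i\equiv j\pmod2$. Every feasible $S\ne O$ omits an element of $O$, so $U(S)$ keeps its null law. The bundle $O$ sells at price $j/k$ with probability

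$$g(j)+2^{-k}\sum_{i\ge j}(-1)^{i-j}\binom ki=g(j)+\frac jk\,b.$$

Its revenue therefore exceeds $v$ by at least $\frac{j^2b}{k^2}\ge\frac vk\cdot\frac j{j+1}\ge\frac1{8k}$.

Under the null, some $O$ is offered with probability at most $T/\binom nk\le\frac12$. The null and planted transcripts have the same law until $O$ is first offered. So the planted regret is at least $T/(16k)$. $\square$
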